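\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tO}{\tilde O}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1.}}

\title{Uniform Graphlet Sampling in Two Passes\\ and Optimal Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequencies of the connected induced $k$-vertex subgraphs of a graph, its \emph{$k$-graphlets}, are usually estimated by sampling. In the streaming model, the algorithm of Bressan, Chan, Kuang and Sozio (2026) does this with $O(1/c+k)$ passes and $\tO(n^{1+c})$ memory, and an $\Omega(n)$ lower bound suggests that little memory can be saved. We show that this barrier is confined to graphs with very few graphlets. For every fixed $k\ge3$, \emph{two} passes and $\tO(n^{1-2/(k-1)})$ bits suffice to sample a $k$-graphlet of any connected graph, with an inverse-polynomial deviation from uniformity. The same resources approximate the $k$-graphlet distribution to any constant error. Up to polylogarithmic factors, no constant number of passes does better for either task, while sampling in a single pass takes $\tilde\Theta(n^{1-1/(k-1)})$ bits. For arbitrary graphs with at least $L_0\le n$ graphlets, the tight bounds are $\tilde\Theta(n/L_0^{2/(k-1)})$ and $\tilde\Theta(n/L_0^{1/(k-1)})$. This settles the memory needed to draw a uniform graphlet for every constant number of passes.
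\end{abstract}

\section{Introduction}

A \emph{$k$-graphlet} of a simple graph $G$ is a connected subgraph induced by $k$ vertices. Grouping the $k$-graphlets by isomorphism type and normalizing gives the \emph{$k$-graphlet distribution}, a standard feature vector in graph mining and learning. The natural way to estimate it is to draw graphlets uniformly at random. In this work we determine how much memory this takes when the edges of $G$ can only be read as a stream.

When $G$ fits in memory, Bressan~\cite{B23} samples uniform graphlets efficiently with the help of a \emph{degree-dominating order} of the vertices. Bourreau et al.~\cite{BBCKS24} carried this approach to streams. For an $n$-vertex graph they compute an approximate order in $O(\log n)$ passes and $\tO(n)$ memory, and then grow their samples in $O(k)$ further passes. Bressan, Chan, Kuang and Sozio~\cite{BCKS26} reduced the first phase to $O(1/c)$ passes, using $\tO(n^{1+c})$ memory. Both memory bounds are close to optimal in the worst case, because deciding in $O(1)$ passes whether $G$ has any $k$-graphlet takes $\Omega(n)$ bits~\cite{BBCKS24}.

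This leaves two questions. The first concerns memory. The lower bound is about telling apart graphs with and without graphlets, so it says nothing about connected graphs, or about the networks whose graphlet distribution one wants to know. Is linear memory needed for those? The second concerns passes. Even with the order given for free, growing a graphlet costs one pass per vertex. Must the number of passes grow with $k$? We show that the answer to both questions is no.

\subsection{Contributions}

Throughout, $k\ge3$ is fixed, and the algorithm is given an integer $1\le L_0\le n$ such that $G$ has at least $L_0$ graphlets. The choice $L_0=1$ is no restriction. For a connected graph one can take $L_0=n-k+1$. The notation $\tO(\cdot)$ hides a power of $\log n$ whose exponent depends on $k$.

\begin{theorem}\label{thm:main}
For every constant $c\ge1$ there is a two-pass streaming algorithm with the following guarantees.
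\begin{itemize}
\item It uses $\tO\big(n/L_0^{2/(k-1)}\big)$ bits of memory.
\item It outputs the vertices and edges of a $k$-graphlet, and its output is within total variation distance $n^{-c}$ of uniform.
\item With $O(\alpha^{-2}\log\frac2\delta)$ times as much memory, it estimates the $k$-graphlet distribution within $L_\infty$ distance $\alpha$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

No assumption is made on the degrees, the density, or the order of the edges. For connected graphs the memory is polylogarithmic when $k=3$, and is $\tO(n^{1/3})$, $\tO(n^{1/2})$ and $\tO(n^{3/5})$ when $k=4,5,6$. Additional passes do not help.

\begin{theorem}\label{thm:multi}
There is a constant $\alpha_k>0$ with the following property. Suppose that a $P$-pass algorithm with $s$ bits of memory samples within total variation distance $\alpha_k$ of uniform, or estimates the $k$-graphlet distribution within $L_\infty$ distance $\alpha_k$ with probability $2/3$. Then
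\[
s+\log n=\Omega\Big(\frac{n}{P\,L_0^{2/(k-1)}}\Big).
\]
For $L_0=n$ this holds even on connected graphs.
\end{theorem}

On the other hand, the sampler cannot do without its second pass.

\begin{theorem}\label{thm:one}
For every constant $c\ge1$, one pass and $\tO\big(n/L_0^{1/(k-1)}\big)$ bits suffice to sample within total variation distance $n^{-c}$ of uniform, and $\Omega\big(n/L_0^{1/(k-1)}\big)$ bits are necessary. For $L_0=n$ the lower bound holds even on connected graphs.
\end{theorem}

\begin{table}[h]
\centering
\caption{Sampling a uniform $k$-graphlet of a connected graph.}
\begin{tabular}{l|cc}
\hline
 & Passes & Memory\\
\hline\hline
Bourreau et al.~\cite{BBCKS24} & $O(\log n+k)$ & $\tO(n)$\\
Bressan et al.~\cite{BCKS26} & $O(1/c+k)$ & $\tO(n^{1+c})$\\
This work & $1$ & $\tilde\Theta(n^{1-1/(k-1)})$\\
This work & any constant $\ge2$ & $\tilde\Theta(n^{1-2/(k-1)})$\\
\hline
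\end{tabular}
\end{table}

The main contribution is Theorem~\ref{thm:main}, whose algorithm computes no vertex order. To see the idea, suppose that $G$ is sparse and has about $\Delta^{k-1}$ graphlets. We want to \emph{capture} each of them with probability $\Delta^{-(k-1)}$, and our memory allows us to sample edges at rate $\Delta^{-2}$. This is a price of $1/\Delta$ per vertex. So the first pass can find $k-1$ vertices of a graphlet, and the second can supply the last vertex and all the edges. Unfortunately, graphlets captured in this way come in clumps. If the $k-1$ vertices have degree $d$, then about $d$ graphlets are captured together, and most attempts capture nothing.

We compensate with a heavy-hitters sketch, which lets us sample the $j$-th edge of a vertex at the higher rate $j/\Delta^2$. Early edges get no such boost, but there are few of them at each vertex, so they cause little clumping. The key step, Lemma~\ref{lem:plan}, shows that these two effects can be balanced for \emph{every} graphlet and \emph{every} stream order. It constructs two decompositions of a spanning tree into stars and proves that they cannot both fail.

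\subsection{Related Work}

The closest works are \cite{BBCKS24,BCKS26}. Their algorithms produce many samples per batch, so they may remain preferable when very many samples are needed. For $k=3$, the graphlet distribution is determined by the transitivity coefficient, which was studied in streams by Jha, Seshadhri and Pinar~\cite{JSP13} and by Bulteau et al.~\cite{BFKP16}.

Streaming algorithms for a single pattern $H$ do not give our bounds. Kallaugher, Kapralov and Price~\cite{KKP18} obtain optimal linear sketches for counting copies of $H$, but under a bound on the degrees. Fichtenberger and Peng~\cite{FP22} count and sample copies of $H$ in three passes and $\tO(m^{\rho(H)}/\#H)$ memory, where $m$ is the number of edges and $\rho$ is the fractional edge cover number. For $k\ge4$ this is at least linear when $m$ and $\#H$ are $\Theta(n)$.

Several of our ingredients are known. Combining subsampling with heavy hitters goes back to Indyk and Woodruff~\cite{IW05}. Following later edges from a sampled edge is the neighborhood sampling of Pavan et al.~\cite{PTTW13}, and vertex and edge sampling are mixed in \cite{JK21}. Our one-pass warm-up uses the random coloring of Pagh and Tsourakakis~\cite{PT12}. The multi-pass lower bound adapts the reduction for frequency moments~\cite{AMS99}. The one-pass lower bound exploits the cost of reporting neighbors of a high-degree vertex, which was studied by Konrad~\cite{K21}.

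\subsection{Organization}

Section~\ref{sec:prelim} sets up notation and tools. Section~\ref{sec:capture} reduces sampling to capturing and gives the one-pass algorithm. Section~\ref{sec:two} presents the two-pass algorithm, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Computational Model}

Let $G=(V,E)$ have vertex set $[n]$, $m$ edges and $L$ graphlets, and let $d_v$ be the degree of $v$. We write $r=k-1$ and identify a graphlet with its vertex set $S$. Hidden constants depend on $k$ and $c$, and $n$ is sufficiently large. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-c'}$, where the constant $c'$ can be made as large as we wish by increasing the hidden constants.

The edges are stored in a list, in an adversarial order fixed in advance, and every pass scans this same list. The \emph{rank} $\rk(v,e)$ of an edge $e$ at its endpoint $v$ is $j$ if $e$ is the $j$-th edge of the list incident to $v$. Stored random bits count as memory. We do not optimize the running time.

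\subsection{Graphlets and Degrees}

Let $V^*$ be the set of vertices in components with at least $k$ vertices, and let $F=\sum_{v\in V^*}d_v^r$. The following is a variant of an estimate in \cite{B23}.

\begin{lemma}\label{lem:F}
$L/r!\le F\le k\,r^rL$.
\end{lemma}
\begin{proof}
A graphlet can be grown from its vertex $v$ of largest degree, with at most $i\,d_v$ choices in step $i$. Hence $L\le r!F$. Conversely, each $v\in V^*$ lies in at least $\max\{1,\binom{d_v}{r}\}\ge(d_v/r)^r$ graphlets, and each graphlet has $k$ vertices.
\end{proof}

A \emph{guess} is a power of two $\Delta\ge1$ with $L_0/r!\le\Delta^r\le2^rn^k$. It is \emph{valid} if $\Delta^r\ge F$. By Lemma~\ref{lem:F}, every valid guess has $L=O(\Delta^r)$, and the smallest one has $\Delta^r=O(L)$. Given $\Delta$, let $\beta$ be the least power of two that is at least $\max\{1,\Delta n^{-1/r}\}$. Then
\begin{equation}\label{eq:M}
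1\le\frac\Delta\beta\le n^{1/r},\qquad \frac\Delta\beta=\Omega(L_0^{1/r}),\qquad
M:=\frac{n\beta^2}{\Delta^2}=O\Big(\frac{n}{L_0^{2/r}}\Big).
\end{equation}
Note that $M\ge1$. A \emph{weight} is a power of two in $[\beta,\Delta]$, and $\langle x\rangle$ denotes the least weight that is at least $x$. A vertex $v$ is \emph{$w$-eligible} if $w=\beta$ or $d_v\ge w/4$. Let $U_w$ be the set of such vertices.

\begin{lemma}\label{lem:deg}
Let $\Delta$ be valid, let $w$ be a weight, and let $1\le j\le r$. Then:
\begin{enumerate}
\item[(a)] degrees are at most $\Delta$ in $V^*$, and less than $k$ elsewhere;
\item[(b)] $\sum_v d_v^j=O(n\beta^j)$ and $|U_w|=O(n\beta^j/w^j)$;
\item[(c)] $|U_w\cap V^*|=O((\Delta/w)^r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. We have $\sum_vd_v^r\le\Delta^r+k^rn=O(n\beta^r)$, so (b) follows from the power mean and Markov inequalities. If $w>\beta$, then (c) follows from $F\le\Delta^r$. If $w=\beta=1$, use $|V^*|\le F$. If $w=\beta>1$, use $n\le(2\Delta/\beta)^r$.
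\end{proof}

\subsection{Concentration Inequalities}

A \emph{coin} is a Bernoulli variable, and its \emph{bias} is its mean. A set $A$ of coins \emph{succeeds} if all of them equal $1$, and $\pi(A)$ is the product of their biases. All our biases are powers of two. Coins indexed by vertices come from $O(\log n)$-wise independent hash functions, which take polylogarithmic memory. All other coins are independent and are flipped at most once.

We use the following form of polynomial concentration~\cite{KV00}, proved by the moment method as in \cite{JOR04}.

\begin{lemma}\label{lem:conc}
Let $A_1,A_2,\ldots$ be finitely many sets of at most $s=O(1)$ coins, with coefficients $a_i\ge0$. Suppose that for every set $B$ of coins, including $B=\emptyset$,
\begin{equation}\label{eq:spread}
\sum_{i:\,B\subseteq A_i}a_i\,\pi(A_i\setminus B)\le\mu .
\end{equation}
Then $Z=\sum_ia_i\mathbf 1[A_i\text{ succeeds}]$ is $\tO(\mu)$ w.h.p.
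\end{lemma}
\begin{proof}
Let $W$ be a set of at most $st$ coins. Grouping the terms by $B=A_i\cap W$ gives $\sum_ia_i\pi(A_i\setminus W)\le(st+1)^s\mu$. Expand $Z^t$ and apply this to one factor at a time, with $W$ the union of the earlier sets. This gives $\E[Z^t]\le((st+1)^s\mu)^t$, using only $st$-wise independence. Take $t=\Theta(\log n)$ and apply Markov's inequality.
\end{proof}

Coefficients are $1$ unless stated otherwise. We call the left side of \eqref{eq:spread} the \emph{$B$-sum}. The $\emptyset$-sum is $\E[Z]$.

\subsection{Detecting High Degrees}

\begin{fact}[CountSketch \cite{CCF04}]\label{fact:cs}
For every integer $b\ge1$ there is a randomized linear sketch of $\tO(b)$ bits with the following guarantee. For any fixed $x\in\mathbb Z^n$ with polynomially bounded entries, w.h.p.\ it estimates every coordinate within $\|x_{-b}\|_2/\sqrt b$. Here $x_{-b}$ is $x$ with its $b$ entries of largest magnitude set to zero.
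\end{fact}

\begin{lemma}\label{lem:act}
Let $\Delta$ be valid and let $w$ be a weight. Give each vertex a coin of bias $(w/\Delta)^2$, and let $Q$ be the set of vertices whose coin succeeds. During one pass, one can \emph{activate} vertices of $Q$ so that w.h.p.:
\begin{itemize}
\item only $w$-eligible vertices are activated, and the memory, including the list of activated vertices, is $\tO(M)$;
\item if $w=\beta$, each vertex of $Q$ is activated at its first edge;
\item if $w>\beta$, each vertex of $Q$ that has an edge of rank $w/2$ is activated at or before that edge.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:deg}(b) and~\ref{lem:conc}, $|Q\cap U_w|=\tO(M)$ w.h.p. This settles the case $w=\beta$.

Let $w>\beta$. The sum $\Phi=\sum_{v\in Q}\min\{1,d_v^2/w^2\}$ has mean at most $\sum_vd_v^2/\Delta^2=O(M)$. By Lemma~\ref{lem:conc} there is $b=\tO(M)$ with $64\Phi\le b$ w.h.p. Apply Fact~\ref{fact:cs} to the vector of current degrees of the vertices of $Q$. At any time, at most $\Phi$ entries belong to vertices of final degree at least $w$, and the other entries have squared norm at most $w^2\Phi$. By a union bound over the stream, w.h.p.\ all estimates have error at most $w/8$. We activate $v\in Q$ at the first incident edge after which its estimate is at least $3w/8$.
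\end{proof}

\section{Sampling by Capturing Graphlets}\label{sec:capture}

\subsection{From Capturing to Sampling}

\begin{definition}
A \emph{capture procedure} with memory $M_0$ is a streaming algorithm that takes a guess $\Delta$. For every valid $\Delta$ there must be a random set $X$ of graphlets such that:
\begin{enumerate}
\item[(i)] $\Pr[S\in X]=\Delta^{-r}$ for every graphlet $S$;
\item[(ii)] w.h.p.\ $|X|\le\Gamma$, for a known bound $\Gamma=\tO(1)$;
\item[(iii)] w.h.p.\ the algorithm uses $\tO(M_0)$ bits and returns exactly the subgraphs $G[S]$ with $S\in X$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:reduce}
A capture procedure with memory $M_0$ yields a sampler with the same number of passes, $\tO(M_0)$ bits of memory, and total variation distance at most $n^{-c}$ from uniform.
\end{lemma}
\begin{proof}
A \emph{trial} runs the procedure, and aborts if it exceeds its memory bound or finds more than $\Gamma$ graphlets. Otherwise it outputs each graphlet found with probability $1/\Gamma$, and outputs nothing with the remaining probability. We run $\Theta(\Gamma\log n)$ independent trials for every guess, all in parallel. We then inspect them by decreasing $\Delta$ and return the first output.

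We may assume $\Gamma\ge r!$. Call a trial \emph{ideal} if it outputs each graphlet with probability exactly $1/(\Gamma\Delta^r)$. By (i)--(iii), a trial with a valid guess is within total variation distance $O(n^{k-c'})$ of an ideal one. Replace all these trials by ideal ones. The first output among them is exactly uniform. For the smallest valid guess, each trial has an output with probability $\Omega(1/\Gamma)$. So w.h.p.\ there is an output before any invalid guess is inspected.
\end{proof}

\subsection{A Simple Approach Using One Pass}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:one}]
Color the vertices with $\Delta$ colors by an $O(\log n)$-wise independent hash function, and store the monochromatic edges. Let $X$ be the set of monochromatic graphlets. It can be read from the stored edges, and it satisfies (i).

Let $\Delta$ be valid, and condition on the colors of a set $W$ of $O(\log n)$ vertices. By Lemma~\ref{lem:deg}(a), there are $O(|W|^j\Delta^{k-j})$ graphlets that meet $W$ in exactly $j\ge1$ vertices. Each is monochromatic with probability at most $\Delta^{-(k-j)}$. So the conditional mean of $|X|$ is at most $L/\Delta^r+O(|W|^k)=\tO(1)$. In the same way, the conditional mean of the number of stored edges is at most $m/\Delta+O(|W|^2)$. The moment argument of Lemma~\ref{lem:conc} now shows that w.h.p.\ $|X|=\tO(1)$ and $\tO(1+m/\Delta)$ edges are stored. Finally, $m/\Delta=O(n\beta/\Delta)=O(n/L_0^{1/r})$, and Lemma~\ref{lem:reduce} applies.
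\end{proof}

\section{Optimal Memory in Two Passes}\label{sec:two}

We now give a two-pass capture procedure with memory $M$. Fix a valid guess $\Delta$. Until Section~\ref{sec:three} we assume $k\ge4$, so that \eqref{eq:M} gives
\begin{equation}\label{eq:r3}
(\Delta/\beta)^3\le n,\qquad\text{hence}\qquad \Delta/\beta\le M\quad\text{and}\quad\sqrt{n\beta/\Delta}\le M.
\end{equation}

For a graphlet $S$, let $T_S$ be the lexicographically first spanning tree of $G[S]$. Its \emph{inner} vertices are those that are not leaves, and its \emph{pendant} edges are those incident to a leaf. Let
\[
D(S)=\big\langle\max\{d_v: v\text{ inner in }T_S\}\big\rangle .
\]
We call $S$ \emph{light} if $D(S)\le\Delta/\sqrt\beta$, and \emph{heavy} otherwise. We will assign each graphlet to one of $\tO(1)$ \emph{types} and run a separate procedure for each type. The type depends only on $G[S]$ and on the degrees and ranks at inner vertices. This matters because the algorithm may never learn the degree of a leaf. Ties are always broken by vertex names.

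\subsection{Decomposing a Graphlet into Stars}

Let $T=T_S$. The \emph{owner} of an edge $e$ of $T$ is the inner endpoint $v$ that maximizes $\rk(v,e)$, and the weight of $e$ is $w_e=\langle\rk(v,e)\rangle$. Thus $e$ is among the first $w_e$ edges at each of its inner endpoints. Moreover, either $w_e=\beta$ or $e$ has rank above $w_e/2$ at its owner.

\begin{definition}[Plans]
A \emph{plan} is a collection of vertex-disjoint stars in $T$, each with at least one edge, that covers all vertices except possibly one leaf, the \emph{omitted leaf}. The \emph{seed} of a star is its earliest edge in the stream, and its \emph{root} is the owner of the seed.

For a nonempty set $I$ of stars of the plan, let $\sigma(I)$ be the set of their seeds. An edge is \emph{free for $I$} if it is a non-seed edge of a star in $I$, or if it lies outside the smallest subtree containing all stars in $I$. Define
\[
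\cost(I)=\prod_{e\in\sigma(I)}\frac1{w_e}\ \cdot\prod_{e\text{ free for }I}\frac{w_e}{\Delta}.
\]
The plan is \emph{good} if $\cost(I)\le1/\Delta$ for every nonempty $I$.
\end{definition}

The first pass will look for the stars, and the second for the omitted leaf. The quantity $\Delta\cdot\cost(I)$ will bound the expected number of captured graphlets that share the roots of $I$. Observe that every factor of $\cost(I)$ is at most $1$, and that every pendant edge outside $\sigma(I)$ is free for $I$.

\begin{lemma}\label{lem:plan}
Every graphlet has a good plan.
\end{lemma}
\begin{proof}
\textbf{Two candidate plans.}
Let $z$ be a leaf whose edge $e_z$ has minimum weight among the pendant edges. Measure depth from $z$, so that $e_z$ has depth $1$. Let $E_1$ consist of the edges of even depth and the pendant edges other than $e_z$. Let $E_2$ consist of the edges of odd depth and all pendant edges. Each inner vertex has incident edges of both parities. Hence $E_1$ is an edge cover of $T-z$, and $E_2$ is an edge cover of $T$.

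An inclusion-minimal edge cover is a disjoint union of stars. Passing to minimal subcovers, we obtain a plan $P_1$ that omits $z$ and a plan $P_2$ that omits nothing. Every edge used by both plans is pendant.

\para{One of them is good}
Suppose that for both $i=1,2$ some nonempty $I_i\subseteq P_i$ has $\cost(I_i)>1/\Delta$. No seed $e\in\sigma(I_1)$ is pendant, since otherwise
\[
\cost(I_1)\le\frac1{w_e}\cdot\frac{w_{e_z}}\Delta\le\frac1\Delta .
\]
Therefore $\sigma(I_1)$ and $\sigma(I_2)$ are disjoint. The smallest subtree $T'$ containing both has at least two edges. So it has two distinct edges incident to leaves of $T'$, and by minimality both lie in $\sigma(I_1)\cup\sigma(I_2)$.

Let $e$ be one of these two edges, say $e\in\sigma(I_i)$, and let $j=3-i$. We claim that $e$ is free for $I_j$. If $e$ is pendant in $T$, this holds because $e\notin\sigma(I_j)$. Otherwise $P_j$ does not use $e$. All other edges of $T'$, and in particular all seeds of $I_j$, lie on one side of $e$. The stars of $I_j$ are connected and avoid $e$, so they lie on that side too. This proves the claim.

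Each of the two edges thus contributes $\frac1{w_e}\cdot\frac{w_e}\Delta=\frac1\Delta$ to the product $\cost(I_1)\cost(I_2)$. The product is then at most $\Delta^{-2}$, a contradiction.
\end{proof}

\subsection{Capturing Light Graphlets}

Label the vertices of a light graphlet $S$ by $1,\ldots,k$ in increasing order, and choose its first good plan in a fixed enumeration. The \emph{type} of $S$ consists of the labeled tree, the weights, the plan, the seeds and the roots. There are $O(\log^rn)$ possible types, and all their weights lie in $[\beta,\Delta/\sqrt\beta]$. Fix one type. We view its graphlets as embeddings of one labeled tree $T$.

Each star of the plan has its own coins. If its seed has weight $w$, they are:
\begin{itemize}
\item a \emph{root coin} of bias $(w/\Delta)^2$ for each vertex $u$;
\item a \emph{seed coin} of bias $1/w$ for each pair $(u,e)$, where $e\in E$ is incident to $u$;
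\item for each non-seed edge $f$ of the star, a \emph{growth coin} of bias $1/w_f$ for each triple $(u,e,e')$, where $(u,e)$ is as above and $e'\in E$.
\end{itemize}
If the plan omits a leaf $z$, with edge $e_z$, then each vertex also has a \emph{leaf coin} of bias $1/w_{e_z}$.

A graphlet $S$ of this type selects the coins indexed by the images of its roots, seeds, other star edges and omitted leaf. Let $\pi_0$ be the product of their biases. We add a \emph{thinning coin} of bias $\Delta^{-r}/\pi_0$, private to $S$, and call the resulting set $A(S)$. The graphlet is \emph{captured} if $A(S)$ succeeds, which happens with probability $\Delta^{-r}$.

\begin{lemma}\label{lem:light-few}
The bias $\Delta^{-r}/\pi_0$ is at most $1$, and w.h.p.\ only $\tO(1)$ graphlets of the type are captured.
\end{lemma}
\begin{proof}
\textbf{Separating the stars.}
Let $I$ be a nonempty set of stars. Contract every star of the plan, root the resulting tree at a member of $I$, and let $C$ consist of the parent edges of the other members. Then $|C|=|I|-1$, and each component of $T-C$ contains exactly one star of $I$. No edge of $C$ is a seed or is free for $I$. Since $T$ has $r$ edges, all of weight at most $\Delta$,
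\begin{equation}\label{eq:key}
\Delta^{-r}\prod_{e\notin C}w_e\prod_{e\in\sigma(I)}\frac{\Delta^2}{w_e^2}
=\Delta^{1-|I|}\prod_{e\notin C}\frac{w_e}\Delta\prod_{e\in\sigma(I)}\frac{\Delta^2}{w_e^2}
\le\Delta\cdot\cost(I)\le1 .
\end{equation}
When $I$ is the whole plan, the edges outside $C$ are the star edges and, if $z$ is omitted, $e_z$. The left side is then $\Delta^{-r}/\pi_0$, which proves the first claim.

\para{Bounding the $B$-sums}
By Lemma~\ref{lem:conc}, it suffices to show that every $B$-sum of the sets $A(S)$ is $O(1)$. This sum equals $N_B\Delta^{-r}/\pi(B)$, where $N_B$ counts the graphlets of the type with $B\subseteq A(S)$. If $B=\emptyset$, it is at most $L/\Delta^r=O(1)$. If $B$ contains a thinning coin, it has at most one term, so it is at most $1$. Two cases remain.

Suppose that $B$ is a single leaf coin, and put $w=w_{e_z}$. The image of $z$ is fixed. The image of $T-z$ contains a $w$-eligible vertex, namely the owner of $e_z$. Growing this image from its vertex of largest degree and using Lemma~\ref{lem:deg}(c), we get
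\[
N_B=O\Big(\sum_{v\in U_w\cap V^*}d_v^{r-1}\Big)
=O\Big(\sum_{v\in U_w\cap V^*}\big(w^{r-1}+d_v^r/w\big)\Big)=O(\Delta^r/w).
\]
As $\pi(B)=1/w$, the $B$-sum is $O(1)$.

Otherwise, the set $I$ of stars that have a coin in $B$ is nonempty, and $B$ determines the images of their roots. Let $J$ be the set of edges of $T$ whose seed, growth or leaf coin is in $B$. It is disjoint from $C$. Embed each component of $T-C$ outward from the root of its star in $I$. Every step leaves an inner vertex, so a step along $e$ has at most $w_e$ choices. If $e\in J$, it has at most one. Hence
\[
N_B\le\prod_{e\notin C\cup J}w_e
\qquad\text{and}\qquad
\pi(B)\ge\prod_{e\in\sigma(I)}\frac{w_e^2}{\Delta^2}\prod_{e\in J}\frac1{w_e}.
\]
By \eqref{eq:key}, the $B$-sum is at most $1$.
\end{proof}

The following procedure finds the captured graphlets. Its first pass builds a set $K$ of \emph{known} vertices.

\begin{framed}
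\noindent\textbf{First pass.} For each star of the plan, with seed weight $w$:
\begin{enumerate}
\item Activate vertices as in Lemma~\ref{lem:act}, using the root coins.
\item When $u$ is activated, flip the seed coins of $w$ consecutive edges at $u$, starting with the activating edge. Record each success $(u,e)$ and add both endpoints of $e$ to $K$.
\item For each recorded $(u,e)$ and each non-seed edge $f$ of the star, take the endpoint of $e$ that plays the center of the star. Flip the growth coins for $f$ on its next $w_f$ edges. Record each success and add the new endpoint to $K$.
\end{enumerate}
\textbf{Second pass.}
\begin{enumerate}
\setcounter{enumi}{3}
\item Count the edges at every vertex of $K$. Store each edge that joins a vertex of $K$ to another vertex of $K$, or to a vertex whose leaf coin succeeds. Store with it its ranks at its endpoints in $K$.
\item Enumerate the graphlets of the given type whose root, seed, growth and leaf coins have succeeded. Return those whose thinning coin succeeds.
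\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:light}
W.h.p.\ the procedure returns exactly the captured graphlets of its type and uses $\tO(M)$ bits.
\end{lemma}
\begin{proof}
The conclusions of Lemma~\ref{lem:act} hold w.h.p. We show that they imply correctness, and that they bound the memory by three counts that depend only on the coins.

\para{Correctness}
Let $S$ be captured. A seed of weight $w$ has rank at most $w$ at its root, and rank above $w/2$ unless $w=\beta$. So it is examined in Step~2. Any other edge $f$ of its star comes later and has rank at most $w_f$ at the center. So it is examined in Step~3. Thus $K$ contains all of $S$, except possibly the omitted leaf.

Next, take any $k$-set that lies in $K$, except possibly for one vertex whose leaf coin succeeds. Step~4 stores all edges inside this set, so we know its induced subgraph. If the subgraph is connected, we can compute its spanning tree. If all inner vertices are in $K$, we can also compute its type and check its coins. Step~5 is carried out by trying these sets one at a time.

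\para{Tokens}
Fix a star with seed weight $w$. A \emph{token} is a set of coins together with a \emph{target} vertex, of one of two kinds.
\begin{itemize}
\item The root coin of some $u\in U_w$ and the seed coin of $(u,e)$, where $e$ is among the first $2w$ edges at $u$. The target is either endpoint of $e$.
\item Two such coins and the growth coin of $(u,e,e')$ for some $f$, where $e'$ is among the $w_f$ edges that follow $e$ at the center. The target is the other endpoint of $e'$.
\end{itemize}
Every vertex of $K$ is the target of a successful token. The \emph{origin} of a token is the pair formed by its star and $u$. Any one of its coins determines its origin. Each window above has length at most twice the inverse of the bias of its coins. Hence, for every origin $o$ and every set $B$ of $O(1)$ coins,
\begin{equation}\label{eq:origin}
\sum_{\tau\text{ of origin }o}\pi(\tau\setminus B)=O(1).
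\end{equation}

Let $q(y)$ be the expected number of successful tokens of the fixed star with target $y$. We claim that
\[
\sum_yq(y)=O\Big(|U_w|\frac{w^2}{\Delta^2}\Big)
\qquad\text{and}\qquad
q(y)=O\Big(\frac{w\,d_y}{\Delta^2}\Big).
\]
The first bound holds because each origin has $O(1)$ successful tokens in expectation once its root coin succeeds. For the second, there are at most $2d_y$ tokens of the first kind with target $y$, each of probability $w/\Delta^2$. For each $f$ there are at most $d_yw_f$ of the second kind, each of probability $w/(\Delta^2w_f)$.

Lemma~\ref{lem:deg}(b), with $j=2$ and $j=3$, and the bound $w\le\Delta/\sqrt\beta$ now give
\begin{equation}\label{eq:q}
\sum_yq(y)=O(M),\qquad \sum_yq(y)\,d_y=O(\beta M),\qquad q(y)=O\Big(\frac{d_y}{\Delta\sqrt\beta}\Big).
\end{equation}
In the middle sum, the vertices with $d_y\le w$ contribute $O(|U_w|w^3/\Delta^2)$ and the others contribute $O(\sum_yd_y^3/\Delta^2)$. From now on we sum $q$ over all stars, which preserves \eqref{eq:q}.

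\para{Memory}
We apply Lemma~\ref{lem:conc} to three counts, showing each time that all $B$-sums are $O(M)$.

\emph{Successful tokens.} This count bounds $|K|$ and the records and counters of Steps~2--3. The $\emptyset$-sum is $O(M)$ by \eqref{eq:q}, and the other sums are $O(1)$ by \eqref{eq:origin}.

\emph{Pairs of a successful token and a neighbor of its target whose leaf coin succeeds.} The $\emptyset$-sum is at most $\sum_yq(y)d_y/\beta=O(M)$. If $B$ is a single leaf coin, the sum is at most $\sum_yq(y)=O(M)$. Otherwise $B$ fixes the origin, and the sum is $O(1+\Delta/\beta)=O(M)$ by \eqref{eq:origin}, Lemma~\ref{lem:deg}(a) and \eqref{eq:r3}.

\emph{Pairs of successful tokens with adjacent targets.} Let $B=\emptyset$. Pairs with a common origin contribute $O(M)$, by \eqref{eq:q} and \eqref{eq:origin}. Pairs with distinct origins have disjoint coins, and contribute
\[
O\Big(\sum_{yy'\in E}q(y)q(y')\Big)=O\Big(\frac1{\Delta^2\beta}\sum_{yy'\in E}d_yd_{y'}\Big)
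=O\Big(\frac1{\Delta^2\beta}\sum_yd_y^3\Big)=O(M).
\]
If $B\ne\emptyset$, then $B$ fixes the origin of one token $\tau$ of the pair. Summing $\pi(\tau\setminus B)$ over $\tau$ gives $O(1)$. For each $\tau$, summing $\pi(\tau'\setminus(B\cup\tau))$ over all tokens $\tau'$ gives $O(M)$, since only $O(1)$ origins have a coin in $B\cup\tau$.

The last two counts bound the number of edges stored in Step~4. Step~5 keeps $\tO(1)$ graphlets by Lemma~\ref{lem:light-few}.
\end{proof}

\subsection{Capturing Heavy Graphlets}

The type of a heavy graphlet $S$ is the weight $D=D(S)>\Delta/\sqrt\beta$, and its \emph{root} is its inner vertex of largest degree. Fix $D$. Give each vertex a root coin of bias $(D/\Delta)^2$ and a \emph{vertex coin} of bias $1/D$. Let $R$ be the set of vertices whose vertex coin succeeds. The set $A(S)$ consists of the root coin of the root, the vertex coins of the other $r$ vertices, and a private thinning coin of bias $(D/\Delta)^{r-2}$. Again $S$ is captured with probability $\Delta^{-r}$.

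\begin{lemma}\label{lem:heavy}
W.h.p.\ only $\tO(1)$ graphlets of type $D$ are captured, and they can be found in two passes with $\tO(M)$ bits.
\end{lemma}
\begin{proof}
\textbf{The number of captured graphlets.}
As before, we may assume that $B$ has no thinning coin. Suppose it has $j$ vertex coins. Inner vertices have degree at most $D$, so a given root lies in $O(D^{r-j})$ graphlets with $B\subseteq A(S)$. Each of them has $r-j$ vertex coins outside $B$. If $B$ contains a root coin, the $B$-sum is therefore $O(1)$. Otherwise there are $O((\Delta/D)^r)$ possible roots by Lemma~\ref{lem:deg}(c), and the root and thinning coins contribute a factor $(D/\Delta)^r$. The sum is again $O(1)$, and Lemma~\ref{lem:conc} applies.

\para{Correctness}
In the first pass we activate vertices by Lemma~\ref{lem:act} with $w=D$, and store all edges inside $R$. Let $K$ consist of the activated vertices and the endpoints of the stored edges. In the second pass we compute the degrees of the vertices of $K$, and store all edges between activated vertices and $R$.

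A captured graphlet consists of an activated vertex $v$ and $r$ vertices of $R$. For any set of this form we know the induced subgraph. Each inner vertex other than $v$ has a neighbor in $R$, so it is in $K$. Hence we can compute the type and the root, and then flip the thinning coin.

\para{Memory}
By Lemma~\ref{lem:deg}(b), the expected number of edges inside $R$ is $m/D^2=O(n\beta\cdot\beta/\Delta^2)=O(M)$. The expected number of edges between $R$ and eligible vertices with a successful root coin is at most
\[
\frac{D}{\Delta^2}\sum_{v\in U_D}d_v\le\frac1{\Delta^2}\sum_{v\in U_D}(D^2+d_v^2)=O(M).
\]
For these two counts, a $B$-sum with $B\neq\emptyset$ is at most the largest of $1$, $|U_D|(D/\Delta)^2=O(M)$, and $\max_vd_v/D$. Every degree is $O(\min\{n,\Delta\})=O(\sqrt{n\Delta})$. So $d_v/D=O(\sqrt{n\beta/\Delta})=O(M)$ by \eqref{eq:r3}, and Lemma~\ref{lem:conc} completes the proof.
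\end{proof}

\subsection{The Case $k=3$}\label{sec:three}

For $k=3$, inequality \eqref{eq:r3} may fail, but no plans are needed.

\begin{lemma}\label{lem:three}
For $k=3$ there is a two-pass capture procedure with memory $M$.
\end{lemma}
\begin{proof}
Let $T_S$ have edges $uz$ and $uy$, arriving in this order. The seed is $uy$, the root is the endpoint at which it has the larger rank, and the type is $w=\langle\max\{\rk(u,uy),\rk(y,uy)\}\rangle$. The set $A(S)$ consists of a root coin of bias $(w/\Delta)^2$, a seed coin of bias $1/w$, and a leaf coin of $z$ of bias $1/w$. Thus $\pi(A(S))=\Delta^{-2}$.

Given the root, there are at most $w$ choices for the seed, two for $u$, and $w$ for $z$. By Lemma~\ref{lem:deg}(c) there are $O((\Delta/w)^2)$ roots. So each choice is either fixed by $B$ or offset by the bias of its coin. All $B$-sums are $O(1)$, and w.h.p.\ $\tO(1)$ graphlets are captured.

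\para{Correctness}
For each $w$, the first pass performs Steps~1--2 above. The second pass computes ranks at $K$ and maintains a set $K'$, initially equal to $K$. Among the first $w$ edges of each vertex of $K$, it stores those whose other endpoint has a successful leaf coin, and adds that endpoint to $K'$. It also stores every edge that arrives with both endpoints in $K'$.

Consider a recorded seed $uy$ with both ranks at most $w$, and an earlier edge $uz$ such that the leaf coin of $z$ succeeds. Both edges are stored. If $yz$ is an edge, it either precedes $uy$ and is among the first $w$ edges at $y$, or arrives when $z\in K'$. So it is stored too. Hence we can compute the induced subgraph and check the type and the coins.

\para{Memory}
By Lemma~\ref{lem:conc} and a union bound, w.h.p.\ each activated vertex contributes $\tO(1)$ vertices to $K'$, all in its own component. Also, only $\tO(1)$ vertices of $V^*$ are activated, by Lemmas~\ref{lem:deg}(c) and~\ref{lem:conc}. So $K'\cap V^*$ spans $\tO(1)$ edges, and the other $\tO(M)$ vertices of $K'$ have degree at most $1$.
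\end{proof}

\subsection{The Complete Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge4$, run the procedures for all light and heavy types in parallel, and let $X$ be the set of captured graphlets. Every graphlet has exactly one type, so it belongs to $X$ with probability $\Delta^{-r}$. By Lemmas~\ref{lem:light-few}, \ref{lem:light} and~\ref{lem:heavy}, this is a capture procedure with memory $M$. For $k=3$ use Lemma~\ref{lem:three}. By \eqref{eq:M}, $M=O(n/L_0^{2/r})$ for every guess, so Lemma~\ref{lem:reduce} gives the sampler.

To estimate the distribution when $\alpha\ge2/n$, run $O(\alpha^{-2}\log\frac2\delta)$ independent samplers in parallel and return the empirical frequencies. A sampler that fails is counted in an arbitrary class. Each frequency has bias at most $1/n\le\alpha/2$. Hoeffding's inequality and a union bound over the $O(1)$ classes give the claim. When $\alpha<2/n$, the whole graph fits in the stated memory.
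\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $N=\lfloor n/(10k)\rfloor$ and $\ell=\min\{L_0,N\}=\Theta(L_0)$. Both reductions build a graph with at least $\ell$ graphlets on a fixed set of at most $n/2$ vertices, and then \emph{pad} it as follows.

If $L_0\le N$, the remaining vertices stay isolated. If $L_0>N$, they form a cycle, and each vertex of the construction is joined to its own vertex of the cycle. In this case the graph becomes connected and gains no triangle. It also has at least $n$ graphlets: each cycle vertex starts a path that goes clockwise around the cycle, and each other vertex starts a path that enters the cycle and goes clockwise. In both cases the promise $L\ge L_0$ holds, and the padding does not depend on the players' inputs.

\subsection{Any Number of Passes}

\begin{fact}[\cite{G09,J09}]\label{fact:disj}
Let $t$ players hold subsets of $[N]$. The sets are either pairwise disjoint, or have one common element and are otherwise pairwise disjoint. Any randomized blackboard protocol that distinguishes the two cases with probability $2/3$ communicates $\Omega(N/t)$ bits.
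\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $t\le N$ be chosen below. Take $\ell$ disjoint $k$-cliques, vertices $v_1,\ldots,v_N$, and $2N$ spare vertices. The players first announce the sizes of their sets, using $O(t\log n)$ bits, and thereby divide the spare vertices among themselves. For each element $i$ of its set, a player joins $v_i$ to a new spare vertex. We pad the resulting graph. It has exactly $\ell$ cliques of size $k$.

In the disjoint case, all degrees are $O(1)$ and $|V^*|=O(\ell)$. By Lemma~\ref{lem:F}, $L\le C\ell$ for a constant $C=C(k)\ge1$. Put $t=\lceil r(2C\ell)^{1/r}\rceil$. In the intersecting case, some $v_i$ has degree at least $t$, so $L\ge\binom tr\ge2C\ell$. The frequency of the clique is therefore at least $1/C$ in one case and at most $1/(2C)$ in the other.

With $\alpha_k=1/(8C)$, one estimator, or $O(1)$ parallel samplers, distinguish the two cases. The players simulate them by posting the memory state after each of their $Pt$ turns. Fact~\ref{fact:disj} gives $Pts+t\log n=\Omega(N/t)$, and the theorem follows since $t=O(L_0^{1/r})$.
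\end{proof}

\subsection{One Pass}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:one}]
Alice holds a uniform $x\in\{0,1\}^N$. There are vertices $v_j,a_{j,0},a_{j,1}$ for each $j\in[N]$, and she streams the edges $v_ja_{j,x_j}$. She sends the memory state $Y$, of $s$ bits, to Bob. Given an index $i$, Bob joins $v_i$ to $t=\lceil r\ell^{1/r}\rceil$ spare vertices and pads the graph. Then $L\ge\binom tr\ge\ell$, and $L=O(t^r)$ by Lemma~\ref{lem:F}.

If the sample consists of $v_i$, $a_{i,b}$ and $r-1$ spare vertices, Bob sets $Z_i=b$. Otherwise he sets $Z_i=\bot$. Such a set is a graphlet exactly when $b=x_i$. Hence
\[
\Pr[Z_i=x_i]\ge\frac{\binom t{r-1}}{O(t^r)}-\frac1n=\Omega(1/t),
\qquad
\Pr[Z_i=1-x_i]\le\frac1n=o(1/t).
\]
Conditioned on $Z_i\ne\bot$, Bob errs with probability $o(1)$. By Fano's inequality, $H(x_i\mid Z_i)\le1-\frac12\Pr[Z_i\neq\bot]$. The data processing inequality then gives $I(x_i;Y)=\Omega(1/t)$ for every $i$. Since the bits of $x$ are independent,
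\[
s\ge I(x;Y)\ge\sum_iI(x_i;Y)=\Omega(N/t)=\Omega\big(n/L_0^{1/r}\big).\qedhere
\]
\end{proof}

\section{Conclusion}

We have determined, up to polylogarithmic factors, the memory needed to sample a uniform $k$-graphlet in any constant number of passes. On connected graphs it is polynomially smaller than $n$. A second pass lowers it by a polynomial factor, and later passes do not lower it further, even if one only wants the graphlet distribution.

These results are asymptotic. The polylogarithmic factors grow with $k$, the final enumeration takes time $n^{O(k)}$, and we have not evaluated the algorithm experimentally. The two-pass sampler also relies on reading the same list of insertions twice. We leave open whether two passes achieve the same memory when edges can be deleted, and what the optimal dependence on $\alpha$ is in the sublinear regime.

\end{document}
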